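# Counting the fixed points of the microPURC estimator with continuous trip characteristics

Claude

*Autonomous unpublished manuscript*

## Abstract

The microPURC estimator of the perturbed utility route choice model is a fixed point of a sample map. We find the limit distribution of the number of fixed points near the true parameter when link costs depend on a continuous trip characteristic. The limit always has mean one, but it can be zero with positive probability. We give a necessary and sufficient condition for this failure, characterize the networks on which it can occur, and obtain the distribution explicitly for models with one parameter. In a correctly specified model with four links, the failure makes the estimator inconsistent. Weighting the projection by the Hessian of the perturbation restores a unique local fixed point.

## 1 Introduction

This paper determines how many solutions there are to the equation that defines the microPURC estimator of Fosgerau, Nielsen, Rasmussen and Yao (2026), henceforth FNRY. That estimator fits the perturbed utility route choice (PURC) model to individual trips, which allows link costs to depend on characteristics of the traveler. We study what happens when one characteristic, such as income or departure time, is continuous.

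Given a parameter $\beta$, the PURC model predicts a flow for each trip, and this flow is positive only on a set of active links. FNRY project the traveler's first-order condition on the circulations of the active set and run a regression to obtain an updated parameter $\Phi_N(\beta)$. Their estimator is the best-fitting fixed point of $\Phi_N$. They prove that, with probability approaching one, there is exactly one fixed point near the true parameter $\beta_0$.

That theorem assumes a single neighborhood of $\beta_0$ on which the active sets of almost all trips are constant. The assumption is generic with finitely many kinds of trips. It fails when a continuous characteristic places travelers arbitrarily close to activating another route. One might expect this to be harmless, since such travelers are a vanishing share of the sample.

We show that it changes the conclusion. The number of fixed points near $\beta_0$ converges in distribution to a random variable $M$ with

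$$
\Pr[M=k]=\frac{\Pr[M^*=k]}{k},\qquad k\ge 1,
$$

where $M^*\geq 1$ is the number of zeros of an explicit Poisson random field. Hence $\mathbb E[M]=1$, and any chance of several fixed points is balanced by a chance of none.

Whether this can happen depends on the network. If alternative routes never create overlapping cycles, then $M=1$. On every other network, and for almost all link lengths, there are correctly specified models in which the limiting probability of a fixed point is arbitrarily small. When the fixed point near $\beta_0$ is missing, the estimator may select a distant one. In our four-link example, it falls below one twelfth of the true value with limiting probability about 0.42.

### 1.1 Literature review

**The PURC model.** The model is due to Fosgerau, Paulsen and Rasmussen (2022). Fosgerau et al. (2024) derive the Jacobian of the flow and show that the costs at which the active set changes form a null set. This gives each trip its own neighborhood with a constant active set, but not a common one.

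FNRY is the closest work to ours. Their simulations have finitely many kinds of trips, and the share of runs that do not converge falls from 25% to 0.8% as the sample grows. They trace these failures to trips near an activation boundary. We show that the same mechanism persists in the limit when a characteristic is continuous.

Blondel, Martins and Niculae (2020) and Lin, Yin and Liu (2026) develop convex Fenchel–Young estimation for perturbed utility models. The weighted estimator in Section 5 has the same score at $\beta_0$ as theirs.

**Roots of estimating equations.** The theory of discontinuous moment conditions works with approximate roots (Pakes and Pollard, 1989) and does not count exact ones. Buckley and James (1979) already observed that an iterated regression with discontinuities may oscillate. Reeds (1985) obtains a Poisson law for the number of false maxima of the Cauchy likelihood, which is smooth.

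Nair, Shepp and Klass (1986) obtain geometric laws for crossings of an empirical distribution function, using local Poisson approximation and renewal theory. Our one-parameter calculation uses the same ideas. With several parameters there is no renewal structure, and we instead weight each root by the reciprocal of the number of roots. This device is familiar from the harmonic mean formula in Aldous (1989).

**Nested fixed-point estimation.** Choosing the best-fitting fixed point is also the rule in Aguirregabiria and Mira (2007). Pesendorfer and Schmidt-Dengler (2010) show that iterating their map can give inconsistent estimates when the right fixed point is unstable. In our setting the right fixed point is absent from the sample, so no change of algorithm can recover it.

### 1.2 Layout

Section 2 describes the model and the sample map. Section 3 gives the limit distribution and the conditions for existence. Section 4 presents the inconsistent example, Section 5 gives two remedies, and Section 6 concludes. All proofs are in the appendix.

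## 2 Model setup

The network has links $\mathcal L$ and node-link incidence matrix $A$. A trip has a demand vector $b$, equal to $-1$ at the origin, $1$ at the destination and zero elsewhere. Its link costs are $c=Z\beta$, where $\beta\in\mathbb R^K$. The predicted flow is

$$
\hat x(c,b)=\operatorname*{argmin}_{x\ge0,\;Ax=b}\;c^\top x+F(x),\qquad F(x)=\sum_{ij\in\mathcal L}F_{ij}(x_{ij}).
$$

As in FNRY, each $F_{ij}$ is four times continuously differentiable, with $F_{ij}''>0$ and $F_{ij}(0)=F_{ij}'(0)=0$. The leading case is the quadratic perturbation $F(x)=\frac12x^\top Lx$, where $L=\operatorname{diag}(l)$ holds the link lengths.

At positive costs the flow has no directed cycle, so it lies in $[0,1]^{\mathcal L}$. It is Lipschitz in $c$ because $F$ is strongly convex on that cube.

The observed route is a vector $y\in\{0,1\}^{\mathcal L}$ with conditional mean $\hat x(Z\beta_0,b)$. One way to generate it is *Markov sampling*, in which the traveler leaves each node along a link drawn with probability proportional to its flow. Route probabilities are then continuous in the flow.

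### 2.1 The sample map

For a set of links $S$, let $\mathcal C_S$ be the space of vectors $x$ that satisfy $Ax=0$ and vanish off $S$. Let $P_S$ be the orthogonal projection on $\mathcal C_S$. The active set $S(\beta)$ of a trip is the support of $\hat x=\hat x(Z\beta,b)$, and its score is

$$
g(\beta)=Z^\top P_{S(\beta)}\nabla^2F(\hat x)(y-\hat x).
$$

For a sample of trips $n=1,\dots,N$, put

$$
G_N(\beta)=\sum_n g^n(\beta),\qquad H_N(\beta)=\frac1N\sum_n Z^{n\top}P_{S^n(\beta)}Z^n .
$$

Using the first-order condition $P_{S(\beta)}(Z\beta+\nabla F(\hat x))=0$, the map of FNRY can be written

$$
\Phi_N(\beta)=\beta-H_N(\beta)^{-1}G_N(\beta)/N. \tag{1}
$$

Its fixed points are the zeros of $G_N$ at which $H_N$ is invertible. The microPURC estimator $\tilde\beta$ minimizes $RV_N(\beta)=N^{-1}\sum_n\|y^n-\hat x(Z^n\beta,b^n)\|^2$ over the fixed points in a compact set $\Theta$.

## 3 Fixed points

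We describe a trip by a continuous scalar characteristic $u$ in a compact interval $\mathcal U$, and a type $\omega$ that collects everything else. The type may be discrete or continuous. All functions of it are taken to be measurable.

**Assumption 1.** There is a closed ball $\mathcal B_0$ centered at $\beta_0$ such that:

a) Trips are i.i.d. copies of $(\omega,u,y)$, with $b=b(\omega)$ and $Z=Z(\omega,u)$. The matrix $Z$ is bounded and continuously differentiable in $u$, $Z\beta\gg0$ on $\mathcal B_0$, and $\mathbb E[y\mid\omega,u]=\hat x(Z\beta_0,b)$.

b) $(\omega,u,y)$ has a bounded density $f$ with respect to the product of a finite measure $\lambda(d\omega)$, Lebesgue measure and counting measure. We set $f=0$ for $u\notin\mathcal U$.

c) Each type has a finite list of thresholds $u_j(\omega,\beta)$, continuously differentiable in $\beta\in\mathcal B_0$. Their number and their gradients are bounded uniformly in $\omega$. The active set is locally constant in $(u,\beta)\in\mathcal U\times\mathcal B_0$ off the surfaces $u=u_j(\omega,\beta)$.

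d) For almost every $\omega$, the values $u_j(\omega,\beta_0)$ are distinct, and $f(\omega,\cdot,y)$ is continuous at each of them for every $y$.

e) The matrices $H=\mathbb E[Z^\top P_{S(\beta_0)}Z]$ and $\mathbb E[\dot g\dot g^\top]$ are nonsingular, where $\dot g=\partial g(\beta_0)/\partial u$ at fixed $(\omega,y)$.

Items c) and d) replace the assumption of constant active sets. To see what they require, take the quadratic perturbation, finitely many types, and $Z=Z_0(\omega)+uZ_1(\omega)$. The active set changes only on finitely many hyperplanes $w^\top c=r$, which give the thresholds $(r-w^\top Z_0\beta)/(w^\top Z_1\beta)$. Both items then hold under Markov sampling if $u$ has a continuous density on $\mathcal U$ for each type, and the true costs meet these hyperplanes one at a time and only at interior values of $u$.

The first part of item e) is the rank condition of FNRY. The second part says that, across trips, the continuous characteristic moves the score in every direction.

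### 3.1 The limit distribution

Consider a trip that is exactly at a threshold, so that $u=u_j(\omega,\beta_0)$ is interior to $\mathcal U$. Let $x$ be its flow, and let $S_<$ and $S_>$ be the active sets for slightly smaller and slightly larger $u$. Define

$$
a=\nabla_\beta u_j(\omega,\beta_0),\qquad \xi=Z^\top(P_{S_<}-P_{S_>})\nabla^2F(x)(y-x). \tag{2}
$$

The vector $a$ is normal to the surface in parameter space on which the trip switches, and $\xi$ is the jump in its score.

Give the triples $(\omega,j,y)$ the measure $f(\omega,u_j(\omega,\beta_0),y)\,\lambda(d\omega)$, and let $\nu$ be the induced measure of $(a,\xi)$. It is finite and has bounded support. By a) and d),

$$
\sum_y f(\omega,u_j(\omega,\beta_0),y)\,(y-x)=0, \tag{3}
$$

so $\xi$ has mean zero given $(\omega,j)$.

Let $(t_i,a_i,\xi_i)$ be the points of a Poisson process with intensity $dt\,\nu(da,d\xi)$, $t\in\mathbb R$. Define

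$$
X(h)=Hh+\sum_i\xi_i\left(1\{t_i<a_i^\top h\}-1\{t_i<0\}\right),\qquad h\in\mathbb R^K. \tag{4}
$$

This is a linear function plus jumps across random hyperplanes. Let $M^*$ be its number of zeros, including the zero at $h=0$.

From now on, $\mathcal B\subset\mathcal B_0$ is any sufficiently small fixed closed ball centered at $\beta_0$, and $M_N$ is the number of fixed points of $\Phi_N$ in $\mathcal B$. We write $\Delta_N=-H^{-1}G_N(\beta_0)/\sqrt N$ and $\Omega=\mathbb E[g(\beta_0)g(\beta_0)^\top]$.

**Theorem 1.** *Under Assumption 1, $M^*$ is finite almost surely, and the following hold.*

1. *$M_N$ converges in distribution to a variable $M$ with $\Pr[M=k]=\Pr[M^*=k]/k$ for $k\ge1$. In particular, $\mathbb E[M]=1$ and*
$$
\Pr[\Phi_N\text{ has a fixed point in }\mathcal B]\to p:=\mathbb E[1/M^*].
$$
2. *The fixed points in $\mathcal B$ lie within $O_p(1/N)$ of each other, and all satisfy $\sqrt N(\beta-\beta_0)=\Delta_N+o_p(1)$.*
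3. *$\Delta_N$ is asymptotically $\mathcal N(0,H^{-1}\Omega H^{-1})$ and asymptotically independent of $M_N$.*

**Intuition.** With $N$ trips, the switching surfaces are about $1/N$ apart. Between two surfaces, $G_N$ changes by an amount of order one, and at each surface it jumps by an amount of the same order. A jump may carry $G_N$ past zero, or send it back so that it passes through zero again. A larger sample shrinks this picture without smoothing it. The mean count is one because the slope between jumps is constant, so each value is taken once on average.

### 3.2 Conditions for existence

The next theorem says exactly when the limit is degenerate. Define the $K^2\times K^2$ matrix

$$
\Gamma=\int (H^{-1}\xi a^\top)\otimes(H^{-1}\xi a^\top)\,d\nu .
$$

**Theorem 2.** *Under Assumption 1, if $\Gamma$ is nilpotent, then $M=1$ almost surely. Otherwise, $\Pr[M=0]>0$ and $\Pr[M\ge2]>0$. In particular, $p<1$ whenever $\int(a^\top H^{-1}\xi)^2d\nu>0$.*

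With one parameter, the whole distribution is explicit.

**Theorem 3.** *Let Assumption 1 hold with $K=1$ and $\Lambda=\int|a|\,d\nu>0$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with the law of $\operatorname{sgn}(a)\xi$ under $|a|\nu/\Lambda$, and put $T_n=-(\zeta_1+\dots+\zeta_n)/H$. Then $\Pr[M=k]=p^2(1-p)^{k-1}$ for $k\ge1$, where*

$$
\frac1p=1+\sum_{n\ge1}\mathbb E\left[e^{-\Lambda T_n}\frac{(\Lambda T_n)^n}{n!}\,1\{T_n>0\}\right].
$$

### 3.3 The role of the network

For a given origin-destination (OD) pair, call a set of links *admissible* if it is a union of routes and has no directed cycle. Every active set is admissible. The pair has *overlapping alternatives* if some admissible set contains two distinct undirected cycles that share a link. Three parallel roads are an example, and so is the Wheatstone network. A succession of separate binary choices is not.

**Theorem 4.**

1. *If no OD pair in the population has overlapping alternatives, then $M=1$ in every model that satisfies Assumption 1.*
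2. *Suppose an OD pair has overlapping alternatives, and take the quadratic perturbation. For Lebesgue almost every vector of link lengths, there is a one-parameter model on that pair that satisfies Assumption 1 and has $p<1$. If $K$ equally likely groups of travelers each have their own coefficient in this model, the limiting probability of a fixed point in $\mathcal B$ is $p^K$.*

For a given network with generic lengths, the limiting probability of existence is therefore either always one or can be made arbitrarily small.

## 4 An inconsistent example

FNRY allow for the possibility of false fixed points and use $RV_N$ to discard them. This works only if there is a good fixed point to choose instead.

Consider four parallel links with the quadratic perturbation and

$$
l=(4,2,20,20),\qquad Z=uz,\qquad z=(1,2,3,18)^\top,\qquad \beta_0=1 .
$$

Splitting each link into two equal halves gives a network without parallel links and leaves the estimator unchanged. Let $u$, which can be read as a value of time, be uniform on $[1-\varepsilon,1+\varepsilon]$ with $0<\varepsilon\le1/20$. Let $\Theta=[1/20,2]$.

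**Theorem 5.** *This model satisfies Assumption 1, and $\tilde\beta$ exists with probability approaching one. For every small $r>0$,*

$$
\Pr[|\tilde\beta-1|\le r]\to p,\qquad \Pr[\tilde\beta<1/12]\to1-p>0 .
$$

*With $I_k$ denoting the modified Bessel function,*

$$
\frac1p=1+\sum_{k\ge1}e^{-k\theta}I_k(k\theta),\qquad \theta=\frac{1}{\varepsilon\,(5-3\varepsilon+5\varepsilon^2/3)} .
$$

*Moreover, $\limsup_{\varepsilon\to0}p\le1/2$.*

At $\varepsilon=1/20$, numerical evaluation of the series gives $p\approx0.58$.

The false fixed point does not depend on $u$ being continuous. If $u\equiv1.01$, the assumptions of FNRY hold, and the calculation in the proof shows that the population map has a second fixed point at $14.02/(194\cdot1.01)\approx0.072$. The map is locally constant there, so this point attracts the iteration. What the continuous characteristic adds is the chance that it has no competitor near $\beta_0$.

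## 5 Restoring existence

One remedy is to accept approximate fixed points. Another is to remove the jumps. These arise because $P_S$ is orthogonal in the Euclidean inner product, whereas flows adjust in the inner product given by $\nabla^2F$.

Define the *weighted map* by replacing $P_S$ in $g$, $H_N$ and $H$ with

$$
\Pi_S=\left(P_S\nabla^2F(\hat x)P_S\right)^+ ,
$$

where $+$ denotes the Moore–Penrose inverse. This is the negative of the flow Jacobian found by Fosgerau et al. (2024). Each update is then a generalized least squares regression.

**Theorem 6.**

1. *Under Assumption 1, there is a constant $C$ such that, with probability approaching one, some $\beta\in\mathcal B$ has $\|\beta-\Phi_N(\beta)\|\le C/N$. If $\tau_N=o(1/N)$, the probability that some $\beta\in\mathcal B$ has $\|\beta-\Phi_N(\beta)\|\le\tau_N$ tends to $p$. Any estimator in $\mathcal B$ with $\|\beta-\Phi_N(\beta)\|=o_p(N^{-1/2})$ satisfies $\sqrt N(\beta-\beta_0)=\Delta_N+o_p(1)$.*
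2. *Let Assumption 1 hold, with item e) applied to the weighted quantities. With probability approaching one, the weighted map has exactly one fixed point in $\mathcal B$. It is $\sqrt N$-asymptotically normal with variance $H^{-1}\Omega H^{-1}$, where now*
$$
H=\mathbb E[Z^\top\Pi_{S(\beta_0)}Z],\qquad \Omega=\mathbb E[Z^\top(y-\hat x)(y-\hat x)^\top Z],\qquad \hat x=\hat x(Z\beta_0,b).
$$

**Practical guidance.** With the original map, the tolerance should be treated as part of the estimator and chosen so that $N^{-1}\ll\tau_N\ll N^{-1/2}$. A run that oscillates within such a tolerance should be kept when residual variances are compared. Discarding it in favor of a run that converges exactly produces the inconsistency of Section 4.

## 6 Concluding remarks

With a continuous trip characteristic, the microPURC map has one fixed point near the truth only on average. It can have several or none, however large the sample, and the network determines whether this is possible. Approximate fixed points retain the normal limit found by FNRY, and Hessian weighting restores an exact one.

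Two questions remain open. We have not determined how often a given iteration finds a fixed point that exists, so $p$ is only an upper bound on that success rate. Our uniqueness result for the weighted map is also local and does not exclude distant fixed points.

## A Appendix

Section A.1 collects notation, Section A.2 proves four supporting lemmas, and Section A.3 proves the theorems.

### A.1 Index of notation

| Symbol | Meaning |
|---|---|
| $\delta_N$, $B_N$ | $N^{-1/2}\log N$, and the closed ball of that radius around $\beta_0$ |
| $m$ | $\lfloor N^{3/4}\rfloor$, the size of a block of trips used for smoothing |
| $\rho_N$, $\mathcal W$ | $N^{2/5}$, and the closed ball of that radius around $0$ |
| $g_S$, $J_N$ | Smooth branch of the score, and the jump part of $G_N$ |
| $\bar a$ | Uniform bound on the gradients of the thresholds |
| $C$ | A finite constant that may change between lines |
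| w.p.a.1 | With probability approaching one |

### A.2 Supporting results

We use three standard results.

**(R1)** Let a class of functions be bounded by a constant $D$ and have $L^2$ norms below $\sigma$. Let $I=\int_0^\sigma\sqrt{1+\log N_{[\,]}(e)}\,de$, where $N_{[\,]}$ is its $L^2$ bracketing number. The expected supremum of the absolute centered sum over $N$ i.i.d. observations is at most a universal constant times $\sqrt N I+DI^2/\sigma^2$ (van der Vaart and Wellner, 1996, Lemma 3.4.2).

**(R2)** Let i.i.d. centered vectors have a finite nonsingular variance, and suppose some finite sum of them has a nonzero absolutely continuous component. Then the central limit theorem holds in total variation. This is Prohorov's theorem; see Bally and Caramellino (2016) for $\mathbb R^K$.

**(R3)** Let a bounded function of the data and a parameter be almost surely continuous at each point of a compact parameter set. Then its mean is continuous, and its sample average converges uniformly in probability (Newey and McFadden, 1994, Lemma 2.4).

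**Smooth branches.** Redefine each $F_{ij}$ outside $[0,1]$ so that it is $C^4$ and strongly convex on $\mathbb R$. This does not change $\hat x$ at positive costs. For a set $S$ that contains a route, let $x_S(c)$ minimize $c^\top x+F(x)$ subject to $Ax=b$ and $x=0$ off $S$, with no sign constraint. It is $C^3$ by the implicit function theorem. Put

$$
g_S(\beta)=Z^\top P_S\nabla^2F(x_S)(y-x_S),\qquad x_S=x_S(Z\beta).
$$

Then $g(\beta)=g_{S(\beta)}(\beta)$. The functions $g_S$ and their first two derivatives in $\beta$ are uniformly bounded.

Differentiating $P_S(Z\beta+\nabla F(x_S))=0$ shows that $\nabla g_S$ equals $Z^\top P_SZ$ plus a term that is linear in $y-x_S$. Hence

$$
\mathbb E[\nabla g_{S(\beta_0)}(\beta_0)]=H. \tag{5}
$$

We isolate the jumps of $G_N$ in the function

$$
J_N(\beta)=\sum_n g^n_{S^n(\beta)}(\beta_0),
$$

which depends on $\beta$ only through the active sets.

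Say that a trip *switches* on a convex subset of $\mathcal B_0$ if its active set is not constant there. If the subset has diameter at most $s$, switching requires $u$ to lie in one of boundedly many intervals of length $\bar as$. Therefore

$$
\Pr[\text{a trip switches on a given convex set of diameter at most }s]\le Cs. \tag{6}
$$

**Lemma 1.** *Under Assumption 1:*

*a) W.p.a.1, the eigenvalues of $H_N(\beta)$ lie in $[1/C,C]$ throughout $\mathcal B$, and $\|G_N\|>\sqrt N$ throughout $\mathcal B\setminus B_N$.*

*b) $\sup_{\beta\in B_N}\|G_N(\beta)-G_N(\beta_0)-NH(\beta-\beta_0)\|=O_p(N^{1/4}\log N)$.*

*c) For $\beta\in B_N$ and $r\ge1$,*

$$
\mathbb E\sup_{\beta'\in B_N,\ \|\beta'-\beta\|\le r/N}\|J_N(\beta')-J_N(\beta)\|\le C\sqrt r .
$$

**Proof.** Let $k(\beta)$ be a coordinate of either $g(\beta)$ or $g_{S(\beta)}(\beta_0)$. By (6), its oscillation on a ball of radius $s\le1$ has $L^2$ norm at most $C\sqrt s$. Covering by smaller balls shows that the class $\{k(\beta')-k(\beta):\|\beta'-\beta\|\le s\}$ has $N_{[\,]}(e)\le(Cs/e^2)^K$ for $e$ up to order $\sqrt s$. Thus $I\le C\sqrt s$, and (R1) gives

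$$
\mathbb E\sup_{\|\beta'-\beta\|\le s}\Big|\sum_n\big(k^n(\beta')-k^n(\beta)\big)-N\,\mathbb E[k(\beta')-k(\beta)]\Big|\le C(\sqrt{Ns}+1). \tag{7}
$$

Given $(\omega,u)$, each of $g(\beta)$, $g_{S(\beta_0)}(\beta)$ and $g_{S(\beta)}(\beta_0)$ has conditional mean $O(\|\beta-\beta_0\|)$. For the first this holds because $\hat x$ is Lipschitz, and the others follow from the bound on $\nabla g_S$. The first two coincide unless $S(\beta)\ne S(\beta_0)$. So (5), (6) and Taylor's theorem give

$$
\mathbb E[g(\beta)]=H(\beta-\beta_0)+O(\|\beta-\beta_0\|^2). \tag{8}
$$

For small $\mathcal B$, (7) and (8) imply $\|G_N(\beta)\|\ge N\|\beta-\beta_0\|/C-O_p(\sqrt N)$ uniformly on $\mathcal B$. Also, $\|H_N(\beta)-H_N(\beta_0)\|$ is at most $C$ times the sum of the radius of $\mathcal B$ and the share of trips that switch on $\mathcal B$. With (6) and $H_N(\beta_0)\to H$ in probability, this proves a).

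Part b) follows from (7) and (8) with $s=\delta_N$.

For c), we may assume $r\le2N\delta_N$. By (6) and the bound on conditional means, $\|\mathbb E[J_N(\beta')-J_N(\beta)]\|\le C\delta_Nr\le C\sqrt r$. Now apply (7) with $s=r/N$. ∎

The next lemma counts the zeros of the local field when it is pinned to zero at a given point.

**Lemma 2.** *Let $\beta_N$ be nonrandom with $\|\beta_N-\beta_0\|\le\delta_N/2$. Let $\mathcal D_N$ be nonrandom balls that eventually contain every bounded set and satisfy $\beta_N+\mathcal D_N/N\subset B_N$. On $\mathcal D_N$, define*

$$
X_N(h)=Hh+J_N(\beta_N+h/N)-J_N(\beta_N).
$$

*For $r\ge1$, the probability that $X_N$ has a zero of norm above $r$ is at most $C/\sqrt r$. The number of zeros of $X_N$ converges in distribution to $M^*$, which is finite almost surely.*

**Proof.** A zero with $2^kr<\|h\|\le2^{k+1}r$ requires an increment of $J_N$ of norm at least $2^kr/C$. By Lemma 1c) and Markov's inequality, this has probability at most $C(2^kr)^{-1/2}$. Summing over $k\ge0$ proves the first claim.

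Now fix $r$ and put $\bar t=\bar ar+1$. Say that a trip leaves the *record* $(\omega,j,y,t)$ if

$$
t=N(u-u_j(\omega,\beta_N))\in[-\bar t,\bar t].
$$

The records determine $X_N$ on $\|h\|\le r$. Their mean measure has density $f(\omega,u_j(\omega,\beta_N)+t/N,y)$. By Assumption 1d) and bounded convergence, this converges in $L^1$ to $f(\omega,u_j(\omega,\beta_0),y)$.

The expected number of trips with two records is at most $C$ times the $\lambda$-measure of the types with two thresholds within $2\bar t/N$ at $\beta_N$. This tends to zero. Poisson approximation of the binomial therefore shows that the records converge in total variation to the Poisson process with the limiting density.

It remains to compare $X_N$ with $X$ for one fixed finite configuration of this Poisson process. For large $N$, recorded trip $i$ has active set $S_<$ or $S_>$ according as $t_i$ is below or above

$$
N\left(u_{j_i}(\omega_i,\beta_N+h/N)-u_{j_i}(\omega_i,\beta_N)\right).
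$$

This expression converges to $a_i^\top h$, uniformly on $\|h\|\le r$.

Every zero of $X_N$ in this ball is one of the finitely many *candidates*

$$
-H^{-1}\sum_i\left(g^i_{S_i}(\beta_0)-g^i_{S_i'}(\beta_0)\right),
$$

where $S_i$ and $S_i'$ range over all sets that contain a route for trip $i$. Each candidate has a limit that does not depend on the $t_i$. Given the rest of the records, the $t_i$ are independent and uniform. So, almost surely, no $t_i$ is zero and no limiting candidate lies on a hyperplane $a_i^\top h=t_i$. For $r$ outside a countable set, almost surely none has norm $r$ either.

For large $N$, therefore, no zero in the ball lies on a switching surface. A choice of side for each surface produces a zero exactly when its candidate lies in the ball and on the chosen sides. These strict inequalities hold for $X_N$ if and only if they hold in the limit. At a threshold, $x_{S_<}=x_{S_>}=x$ by continuity, so the limiting jumps are those in (2). The zeros of $X_N$ in the ball thus converge, one for one, to those of $X$.

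It follows that $X$ has a zero with $r<\|h\|<r'$ with probability at most $C/\sqrt r$, for every $r'$. Since $X$ has finitely many zeros in each ball, $M^*$ is finite. Letting $r\to\infty$ completes the proof. ∎

To pass from a pinned field to the actual equation, we show that the level of $G_N$ near its zeros is almost an independent normal vector.

**Lemma 3.** *On an enlarged probability space, there are random vectors $\bar\beta$ and $V$ with the following properties.*

*a) $\bar\beta$, $V$ and the collection of trips that switch on $B_N$ are mutually independent.*

*b) $V\sim\mathcal N(0,m\Sigma)$ for a fixed nonsingular $\Sigma$.*

*c) $\|\bar\beta-\beta_0\|\le\delta_N/4$, $\sqrt N(\bar\beta-\beta_0)=\Delta_N+o_p(1)$, and $G_N(\bar\beta)=V+o_p(1)$.*

**Proof.** Call a trip *safe* if $u$ is farther than $\kappa$ from every $u_j(\omega,\beta_0)$. Fix $\kappa>0$ so small that $\mathbb E[\dot g\dot g^\top1\{\text{safe}\}]$ is nonsingular. Then $K$ independent safe trips have linearly independent vectors $\dot g$ with positive probability.

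Given their types and routes, the characteristics of these $K$ trips have a density. The sum of their scores at $\beta_0$ is a local diffeomorphism of the characteristics wherever the $\dot g$ are independent. This sum thus has a nonzero absolutely continuous component. The score of a safe trip therefore has a nonsingular variance $\Sigma$, and (R2) applies to it.

For large $N$, no safe trip switches on $B_N$. Divide trips into three classes: safe trips, other trips that do not switch on $B_N$, and trips that do. Let $\pi_1,\pi_2,\pi_3$ be their probabilities. Generate the sample from i.i.d. class labels and three independent i.i.d. streams, one for each class. The scores at $\beta_0$ are centered in each stream, since the class depends only on $(\omega,u)$.

Call the first $m$ safe trips the *block*, and let $U$ be the sum of their scores at $\beta_0$. The block is part of the sample w.p.a.1. Let $U'$ be the corresponding sum over safe trips $m+1,\dots,\lfloor N\pi_1\rfloor$ and the first $\lfloor N\pi_2\rfloor$ trips of the second stream. Put

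$$
\bar\beta=\beta_0-H^{-1}U'/N,
$$

and reset $\bar\beta$ to $\beta_0$ on the vanishing event that it is farther away than $\delta_N/4$. Then $\bar\beta$ is independent of the labels and the third stream.

The first two class counts differ from their means by $O_p(\sqrt N)$, and the third count is $O_p(N\delta_N)$ by (6). Conditioning on the labels gives

$$
G_N(\beta_0)=U+U'+O_p(N^{1/4}\log N).
$$

This proves the expansion of $\bar\beta$. With Lemma 1b), it also gives $G_N(\bar\beta)=U+O_p(N^{1/4}\log N)$.

Let $\mathcal F$ be generated by the labels and all trips outside the block. If $H_1$ is the mean Jacobian of a safe trip at $\beta_0$, Taylor's theorem shows that the block contributes

$$
U+mH_1(\bar\beta-\beta_0)+O_p(\sqrt{m/N})
$$

to $G_N(\bar\beta)$. Hence $G_N(\bar\beta)=U+R+o_p(1)$, where $R$ is $\mathcal F$-measurable. Comparing the two expansions shows that $R=o_p(\sqrt m)$.

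By (R2), the law of $U+R$ given $\mathcal F$ is within $o_p(1)$ of $\mathcal N(0,m\Sigma)$ in total variation. A maximal coupling, conditional on $\mathcal F$, gives a vector $V$ with this normal law that is independent of $\mathcal F$ and equals $U+R$ w.p.a.1. ∎

On the window $\mathcal W$, define

$$
Y(h)=Hh+J_N(\bar\beta+h/N)-J_N(\bar\beta).
$$

This field depends only on $\bar\beta$ and the switching trips. It is therefore independent of $V$, and (6), Lemma 1c) and Lemma 2 apply to it conditionally on $\bar\beta$. In particular,

$$
\sup_{h\in\mathcal W}\|Y(h)-Hh\|=O_p(\sqrt{\rho_N})=o_p(\sqrt m). \tag{9}
$$

Note also that $\sqrt m=o(\rho_N)$ and $\rho_N\delta_N\to0$. Let $\varphi$ be the density of $V$.

**Lemma 4.** *Let $\gamma_N\to0$. W.p.a.1, the zeros $\beta$ of $G_N$ in $\mathcal B$ correspond one for one to the solutions $h\in\mathcal W$ of $Y(h)=-V$, with $\|N(\beta-\bar\beta)-h\|\le1$. Also w.p.a.1, if there are no such solutions, then $\|G_N\|>\gamma_N$ throughout $\mathcal B$.*

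**Proof.** By Lemmas 1 and 3, all $\beta\in\mathcal B$ with $\|G_N(\beta)\|\le1$ satisfy $N(\beta-\bar\beta)=O_p(\sqrt m)$. It therefore suffices to consider $\beta=\bar\beta+h/N$ with $h\in\mathcal W$.

Partition $\mathcal W$ into finitely many nonempty cells $\mathcal W_\sigma$ according to the list $\sigma=(\sigma_n)$ of the active sets of all trips. On $\mathcal W_\sigma$ we have $Y(h)=Hh+D_\sigma$ for a constant vector $D_\sigma$. On the same cell, $G_N$ coincides with the smooth function

$$
G_\sigma(h)=\sum_n g^n_{\sigma_n}(\bar\beta+h/N).
$$

The following bounds are uniform in $\sigma$ and $h\in\mathcal W$. The list $\sigma$ differs from the list at $\beta_0$ for $O_p(N\delta_N)$ trips, so (5) gives $\nabla G_\sigma=H+O_p(\delta_N)$. It differs from the list at $\bar\beta$ for $O_p(\rho_N)$ trips, so $G_\sigma(0)=G_N(\bar\beta)+D_\sigma+O_p(\rho_N\delta_N)$.

Put $h_\sigma=-H^{-1}(V+D_\sigma)$. By these bounds and (9), there is a nonrandom $\epsilon_N\to0$, with $\epsilon_N\ge\|H^{-1}\|\gamma_N$, such that w.p.a.1

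$$
\|h_\sigma\|\le\rho_N/2,\qquad \|H^{-1}G_\sigma(h)-(h-h_\sigma)\|\le\epsilon_N\quad\text{for all }\sigma\text{ and }h\in\mathcal W .
$$

W.p.a.1, each map $h\mapsto h-H^{-1}G_\sigma(h)$ is also a contraction of $\mathcal W$ into itself. So $G_\sigma$ has exactly one zero in $\mathcal W$. This zero, and every point at which $\|G_\sigma\|\le\gamma_N$, lies in the closed ball of radius $2\epsilon_N$ around $h_\sigma$.

Call $\sigma$ *ambiguous* if this ball meets $\mathcal W_\sigma$ without being contained in it. If the ball is contained in the cell, the cell has exactly one solution of each equation. If it is disjoint from the cell, the cell has no solution of either, and $\|G_N\|>\gamma_N$ there. It remains to show that w.p.a.1 no $\sigma$ is ambiguous.

Condition on $\bar\beta$ and the switching trips, and suppose that $\max_\sigma\|D_\sigma\|\le\sqrt m$, as holds w.p.a.1 by (9). The density of each $h_\sigma$ is then at most

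$$
\bar\varphi(h)=\det H\sup_{\|d\|\le\sqrt m}\varphi(Hh+d),\qquad\text{where }\int\bar\varphi\le C.
$$

Let $n(h)$ count the trips that switch within distance $2\epsilon_N$ of $h$. The ball of that radius meets at most $q^{n(h)}$ cells, where $q=2^{|\mathcal L|}$, and it lies within one cell if $n(h)=0$. The probability that some $\sigma$ is ambiguous is therefore at most

$$
o(1)+\int_{\|h\|\le\rho_N/2}\bar\varphi(h)\,\mathbb E\left[q^{n(h)}1\{n(h)\ge1\}\right]dh .
$$

Given $\bar\beta$, the count $n(h)$ is binomial with mean at most $C\epsilon_N$, by (6). The expectation is thus at most $2(e^{Cq\epsilon_N}-1)$, which tends to zero. ∎

### A.3 Proofs of the theorems

**Proof of Theorem 1.** By Lemmas 1a) and 4, we may replace $M_N$ with the number $\tilde M$ of solutions of $Y(h)=-V$ in $\mathcal W$. Let $M_N^*(h)$ be the number of $h'\in\mathcal W$ with $Y(h')=Y(h)$.

Take a bounded function $\psi$ on the nonnegative integers with $\psi(0)=0$. Share the value $\psi(\#Y^{-1}(v))$ equally among the points of $Y^{-1}(v)$, and substitute $v=Hh+D_\sigma$ in each cell. Since $-V$ has density $\varphi$, this gives

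$$
\mathbb E[\psi(\tilde M)\mid Y,\bar\beta]
=\int\varphi(v)\,\psi(\#Y^{-1}(v))\,dv
=\det H\int_{\mathcal W}\varphi(Y(h))\,\frac{\psi(M_N^*(h))}{M_N^*(h)}\,dh. \tag{10}
$$

By (9), $\int_{\mathcal W}|\varphi(Y(h))-\varphi(Hh)|\,dh=o_p(1)$. The right side of (10) is bounded by $\sup|\psi|$ both before and after $\varphi(Y(h))$ is replaced with $\varphi(Hh)$. The replacement error thus also vanishes in mean, and

$$
\mathbb E[\psi(\tilde M)\mid\bar\beta]=\int_{\mathcal W}\det H\,\varphi(Hh)\,\mathbb E\left[\frac{\psi(M_N^*(h))}{M_N^*(h)}\,\Big|\,\bar\beta\right]dh+o_p(1).
$$

Apply Lemma 2 with $\beta_N=\bar\beta+h/N$ and $\mathcal D_N=\mathcal W-h$. Since that lemma holds along every sequence, the inner expectation converges to $\mathbb E[\psi(M^*)/M^*]$ uniformly in $\bar\beta$ and in $\|h\|\le\rho_N/2$. The density $\det H\,\varphi(Hh)$ gives this ball a mass tending to one. Hence

$$
\mathbb E[\psi(\tilde M)\mid\bar\beta]\overset{p}{\to}\mathbb E[\psi(M^*)/M^*].
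$$

This proves part 1. The limit does not depend on $\bar\beta$, so Lemma 3c) and the central limit theorem give part 3.

For part 2, the expansion follows from Lemma 1a) and b). To bound the diameter, repeat (10) with the indicator that $Y^{-1}(v)$ has diameter above $2r$. Each point of such a set is farther than $r$ from another of its points. By Lemma 2, the resulting probability is at most $C/\sqrt r+o(1)$. Lemma 4 transfers this bound to the fixed points. ∎

**Proof of Theorem 2.** With indices taken modulo $k$,

$$
\operatorname{tr}\Gamma^k=\int\prod_{i=1}^k(a_i^\top H^{-1}\xi_{i+1})^2\,d\nu^k .
$$

The matrix $\Gamma$ is nilpotent exactly when all these traces vanish. By Theorem 1, it suffices to show that this is equivalent to $M^*=1$ almost surely.

Suppose $X(h)=0$ with $h\ne0$. Let $I$ be the finite, nonempty set of points whose two indicators in (4) differ. Then $h=-H^{-1}\sum_{j\in I}\pm\xi_j$, and $a_i^\top h\ne0$ for every $i\in I$. So each $i\in I$ has a successor $j\in I$ with $a_i^\top H^{-1}\xi_j\ne0$. Following successors gives a cycle of distinct Poisson points with a nonzero product. If all traces vanish, this has probability zero.

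Conversely, let $k$ be the smallest integer with $\operatorname{tr}\Gamma^k>0$. Given the types and thresholds of a $k$-tuple, the $a_i$ are fixed, and the $\xi_i$ are independent and centered by (3). A centered variable that is not almost surely zero is negative with positive probability. Hence the tuples with

$$
d_i:=-a_i^\top H^{-1}\xi_{i+1}>0\quad\text{for all }i
$$

have positive $\nu^k$-measure. Almost all of them have $a_i^\top H^{-1}\xi_j=0$ for $j\ne i+1$, since a nonzero value would close a shorter cycle.

For such a tuple, $h=-H^{-1}\sum_j\xi_j$ satisfies $a_i^\top h=d_i$, and $\|h\|\le r$ for a constant $r$. With positive probability, the Poisson points with $|t|\le\bar ar$ consist of exactly one such tuple, with $0<t_i<d_i$ for each $i$. Then $X(h)=0$ and $h\ne0$. ∎

**Proof of Theorem 3.** For $h\ge0$, $X$ is a compound Poisson process with drift $H$, rate $\Lambda$ and jumps $\zeta_i$. The process $-X(-h)$ is an independent copy. The values assigned at jump times do not matter, because almost surely no jump time equals any $T_n$.

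By the strong Markov property, the number of positive zeros equals $j$ with probability $p'(1-p')^j$ for some $p'$, and $p'>0$ because $M^*$ is finite. Adding the negative zeros and the origin gives $\Pr[M^*=k]=k\,p'^2(1-p')^{k-1}$. Theorem 1 now yields the stated distribution and shows that $p=p'$.

Thus $1/p-1$ is the expected number of positive zeros. A positive zero preceded by exactly $n$ jumps can only be at $T_n$. It occurs precisely when $T_n>0$ and there are $n$ jumps in $[0,T_n]$. Jump times are independent of jump sizes, so summing over $n$ gives the formula. ∎

**Proof of Theorem 4.** *Part 1.* At a threshold, let $S^0$ be the support of $x$. By continuity, $S^0\subset S_<\cap S_>$. By (3), every route with positive density at the threshold lies in $S^0$. Hence

$$
y-x\in\mathcal C_{S^0}\subset\mathcal C_{S_<}\cap\mathcal C_{S_>}. \tag{11}
$$

Let $S$ be $S_<$ or $S_>$. The signed indicator vectors of its cycles span $\mathcal C_S$ and, by hypothesis, have disjoint supports. So $P_S$ is the sum of the projections on these vectors. Since $\nabla^2F$ is diagonal, the vector $\nabla^2F(x)(y-x)$ is supported on the cycles of $S^0$. It is therefore orthogonal to all other cycles of $S$, and $P_S$ acts on it as $P_{S^0}$ does. Thus $\xi=0$ and $M=1$.

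*Part 2.* Let $S'$ be an admissible set with overlapping cycles. The unit flows on $S'$ form a polytope. Its faces consist of the flows on admissible subsets $S$, and have direction spaces $\mathcal C_S$. A maximal chain of faces gives $S_0\subset\dots\subset S_d=S'$ with $\dim\mathcal C_{S_k}=k$. Let $v_k\in\mathcal C_{S_k}$ be a unit vector orthogonal to $\mathcal C_{S_{k-1}}$.

Cycle vectors have minimal support in $\mathcal C_{S'}$. If the $v_k$ had disjoint supports, each cycle vector would be a multiple of one of them, and distinct cycles would be disjoint. So the supports of some $v_i$ and $v_k$ overlap, with $i<k$. Write $S=S_{k-1}$, $\bar S=S_k$ and $v=v_k$.

Two properties hold for almost all $l$. The first is $v^\top Lv_i\ne0$, since this is a nonzero linear function of $l$. The second is that $x^0=x_{\bar S}(0)$ has no zero entry on $\bar S$. Its entries are rational functions of $l$, so it suffices to find one $l$ with this property. Take a flow $x'$ with support $\bar S$ and node values $\eta$ that increase strictly along the links of $\bar S$. The lengths $l_{ij}=(\eta_j-\eta_i)/x'_{ij}$ give $x^0=x'$.

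Fix $l$ with both properties. By the first, $v^\top Lx$ is not constant over the flows on $S$. Choose a flow $x$ with support $S$ and $v^\top Lx\ne0$. On $\bar S$, put

$$
z_{ij}=\eta_j-\eta_i-l_{ij}x_{ij},
$$

with $\eta$ scaled up so that these numbers are positive. Off $\bar S$, take $z$ so large that those links are unused at costs $sz$ for $s$ near 1. Let $Z=uz$ and $\beta_0=1$, let $u$ be uniform on a short interval around 1, and use Markov sampling.

The function $s\mapsto x_{\bar S}(sz)$ is affine, so it equals $x+(1-s)(x^0-x)$. The restriction of $\mathcal C_{\bar S}$ to $\bar S\setminus S$ is one-dimensional and contains the positive restriction of $x'-x$. Hence the entries of $x^0$ on $\bar S\setminus S$ have a common sign.

On one side of $s=1$, it follows that $x_{\bar S}(sz)$ is positive on $\bar S$, and the active set is $\bar S$. On the other side it has negative entries, so the active set is a proper subset of $\bar S$. That subset contains $S$ by continuity, and so equals $S$. There is thus a single threshold $u_1(\beta)=1/\beta$, with

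$$
a=-1,\qquad \xi=\pm(z^\top v)\,v^\top L(y-x),\qquad z^\top v=-v^\top Lx\ne0 .
$$

Every route in $S$ has positive probability at the threshold, and $v^\top Ly$ is not constant over these routes. So $\xi\ne0$ with positive probability.

Where the active set is $\bar S$, we have $g(1)=u^2z^\top P_{\bar S}z+u\,z^\top P_{\bar S}Ly$, and $z^\top P_{\bar S}z\ge(z^\top v)^2>0$. This verifies Assumption 1e), and the other items hold by construction. Theorem 2 gives $p<1$.

Finally, let $\omega$ be uniform on $\{1,\dots,K\}$, let $Z=uz\,e_\omega^\top$ with $e_\omega$ a coordinate vector, and let $\beta_0=(1,\dots,1)^\top$. The coordinates of $X$ are then independent. The $k$th is a copy of the one-parameter field evaluated at $h_k/K$. So $M^*$ is a product of $K$ independent copies of the one-parameter count, and $\mathbb E[1/M^*]=p^K$. ∎

**Proof of Theorem 5.** Write $s=u\beta$, and let $x(s)$ be the flow at costs $sz$. Link $e$ is active exactly when $s\sum_{e'<e}(z_e-z_{e'})/l_{e'}<1$. Thus links 2, 3 and 4 are active for $s<4$, $s<1$ and $s<1/13$, respectively. Solving the first-order conditions gives

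$$
Lx(s)=\begin{cases}\frac14(5+3s,\;5-s,\;5-5s,\;0)^\top,&1/13\le s\le1,\\[2pt] \frac13(4+2s,\;4-s,\;0,\;0)^\top,&1\le s\le4.\end{cases} \tag{12}
$$

With two, three and four active links, $P_Sz$ equals $(-\frac12,\frac12,0,0)^\top$, $(-1,0,1,0)^\top$ and $(-5,-4,-3,12)^\top$, respectively. The score is $g(\beta)=u\,z^\top P_S(sz+Ly)$.

*Fixed points near the truth.* Assumption 1 holds with the single threshold $1/\beta$. At the threshold, $x=(\frac12,\frac12,0,0)^\top$ and $L(y-x)=\pm(2,-1,0,0)^\top$, so $\xi=\pm\frac12$ with equal probabilities. Further,

$$
\Lambda=\frac1{2\varepsilon},\qquad H=2\,\mathbb E[u^21\{u<1\}]+\tfrac12\,\mathbb E[u^21\{u>1\}]=\tfrac14\left(5-3\varepsilon+\tfrac53\varepsilon^2\right).
$$

Positive zeros of $X$ can only be at $h=k/(2H)$, $k\ge1$. The expected number of jumps up to that point is $k\theta$. A zero occurs there when downward jumps outnumber upward jumps by $k$, which has probability $e^{-k\theta}I_k(k\theta)$. The proof of Theorem 3 now gives the formula for $p$.

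By the local central limit theorem, $\theta e^{-k\theta}I_k(k\theta)\to(2\pi t)^{-1/2}e^{-t/2}$ when $\theta\to\infty$ and $k/\theta\to t>0$. This limit integrates to one over $t>0$. Fatou's lemma therefore gives $\liminf_{\varepsilon\to0}1/p\ge2$.

*No other fixed points in $[1/12,2]$.* On this interval, $1/13<s<4$. If $S(\beta)\subset S(1)$, the first-order condition at $\beta_0$ gives

$$
\mathbb E[g(\beta)\mid u]=u^2(\beta-1)\,z^\top P_{S(\beta)}z .
$$

Otherwise $s<1\le u$, so $\beta<1$, and (12) gives $\mathbb E[g(\beta)\mid u]=u\left(2s-(4+2u)/3\right)<0$. Thus $\mathbb E[g(\beta)]$ has the sign of $\beta-1$. By (R3), w.p.a.1 there is no fixed point in $[1/12,2]$ outside any given neighborhood of 1.

*A false fixed point.* For $\beta\in[0.05,0.073]$, every trip has $s<1/13$ and four active links. On this interval $\Phi_N$ is constant, with value

$$
\frac{\sum_nu^n\,(5,4,3,-12)Ly^n}{194\sum_n(u^n)^2}\;\overset{p}{\to}\;\frac{\mathbb E[u\,w(u)]}{194\,\mathbb E[u^2]} .
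$$

By (12), $w(u)=15-u$ for $u\le1$ and $w(u)=12+2u$ for $u\ge1$. Since $14\le w\le14.1$, $\mathbb E[u]=1$ and $1\le\mathbb E[u^2]\le1.001$, the limit lies in $(0.072,0.0727)$. So $\Phi_N$ has a fixed point in this interval w.p.a.1. It has only finitely many fixed points, because it takes finitely many values. Hence $\tilde\beta$ exists w.p.a.1.

*Selection.* By (R3), $RV_N(\beta)-RV_N(1)$ converges uniformly to $\mathbb E\|x(u\beta)-x(u)\|^2$. This limit is continuous, zero at 1, and positive on $[1/20,1/12]$. So w.p.a.1 the estimator selects a fixed point near 1 if there is one, and a fixed point below $1/12$ otherwise. Theorem 1 gives the probabilities. ∎

**Proof of Theorem 6.** *Part 1.* By (1) and Lemma 1a), w.p.a.1 the residual $\|\beta-\Phi_N(\beta)\|$ is within constant factors of $\|G_N(\beta)\|/N$ throughout $\mathcal B$. The second claim then follows from Lemma 4 and Theorem 1, and the third from Lemma 1a) and b).

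For the first claim, note that almost surely no $\beta$ puts more than $K$ trips at a threshold. Indeed, given the types of $K+1$ trips, this would require their characteristics to lie in one of finitely many $C^1$ images of a $K$-dimensional ball. Such images are null sets in $\mathbb R^{K+1}$.

Let $G_N^e(\beta)$ be the average of $G_N$ over the ball of radius $e$ around $\beta$. It is continuous in $\beta$. By Lemma 1b), w.p.a.1 we have $(\beta-\beta_0)^\top G_N^e(\beta)>0$ on the sphere $\|\beta-\beta_0\|=\delta_N/2$, for all small $e$. Brouwer's theorem gives a zero of $G_N^e$ inside the sphere.

Let $\beta^\dagger$ be a limit point of these zeros as $e\to0$. All but at most $K$ of the scores are continuous at $\beta^\dagger$. Hence $\|G_N(\beta^\dagger)\|\le2K\sup\|g\|$, which proves the claim.

*Part 2.* The proofs of Lemmas 1–4 and Theorem 1 remain valid when $P_S$ is replaced by any symmetric positive semidefinite matrix that is a $C^2$ function of $x_S$ and is unchanged by right multiplication with $P_S$. The last property is what gives (5). The matrix $\Pi_S$ has these properties.

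In addition, $\Pi_S\nabla^2F(x)w=w$ for every $w\in\mathcal C_S$. By (11), the weighted score equals $Z^\top(y-x)$ on both sides of a threshold. So $\xi=0$, $X(h)=Hh$ and $M=1$. The same identity gives $g(\beta_0)=Z^\top(y-\hat x(Z\beta_0,b))$ almost surely, and Theorem 1 yields the normal limit. ∎
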